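# Mean-Field Neural Temporal-Difference Learning Converges at a Finite Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-gradient temporal-difference (TD) learning on a continuous state space, using a two-layer network with both layers trained. It has been open whether the mean-field dynamics converge without regularization. Existing guarantees assume convergence, add a biasing regularizer, or leave an error of order $\alpha^{-1}$, where $\alpha$ is the output scale. We prove that, for every fixed $\alpha$ above a finite threshold, each neuron converges and the limit network is exactly the TD fixed point. For ReLU networks this holds for every Markov reward process on the sphere with a smooth reward and a smooth positive transition density. For tanh and Gaussian networks with normalized hidden weights it holds at the last-iterate rate $O(1/t)$, provided the solution has a smooth representation and the state distribution is not singular. This second result needs no smoothness of the transitions and allows nonlinear Bellman operators. It also implies that a width polylogarithmic in the inverse accuracy suffices. The proofs develop the Wasserstein potential argument that Zhu et al. (2024) use for minimax problems.

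## 1 Introduction

TD learning is the basic method for estimating value functions in reinforcement learning. With linear features and on-policy data it converges, while with a nonlinear approximator it can diverge (Tsitsiklis and Van Roy, 1997). In practice the approximator is a neural network, and its features move during training.

We consider two-layer networks $f=\frac{\alpha}{N}\sum_{i=1}^N a_i\sigma(w_i\cdot x)$ in the mean-field regime, where the width $N$ grows and the scale $\alpha$ stays fixed. We ask two questions.

- Is there a finite $\alpha$ at which unregularized TD converges on a continuous state space?
- At such an $\alpha$, how many neurons are needed to reach a given accuracy?

There are two obstacles. TD is not a gradient method, so no loss is known to decrease along it. Also, the tangent kernel is compact. A perturbation of size $\alpha^{-1}$, however small, exceeds all but finitely many of its eigenvalues, so the lazy-training argument for finite state spaces fails.

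Our starting point is the analysis of neural descent-ascent by Zhu et al. (2024). They track the Wasserstein distance to a stationary distribution near the initialization. Its derivative has a negative part, from monotonicity in function space, and a curvature part, which produces an error $O(\alpha^{-1})$. The argument needs no loss function.

We keep this decomposition, but measure the distance to the whole solution set, in the tangent space at the current distribution. The curvature part is then the potential itself times a $C^2$ norm of the TD field. Our main work is to prove that this norm is integrable over all time. This answers the first question for ReLU networks (Theorem 4.6) and for analytic networks (Theorem 4.7). For the latter it gives a polylogarithmic bound for the second question (Theorem 4.8).

Our threshold for $\alpha$ depends on the problem and the dimension, and we do not decide what happens below it. All results concern the expected dynamics in continuous time.

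### 1.1 Related Works

**Neural TD learning.** Cai et al. (2019), Cayci et al. (2023) and Ke et al. (2024) work in the tangent kernel regime. Their bounds contain terms that decay polynomially in the width, under weaker smoothness assumptions on the target than ours.

In the mean-field regime, Zhang et al. (2020) introduced the Wasserstein potential later used by Zhu et al. (2024), and bounded the best iterate by $O(T^{-1}+\alpha^{-1})$. Agazzi and Lu (2022) show that a mean-field trajectory is optimal if it converges. Their theorem on convergence to the true value function requires finitely many states. Settai et al. (2026) point out the lack of a convergence theory for these dynamics. They obtain convergence by adding sufficiently strong noise and weight decay, which biases the limit. We know of no earlier proof of exact convergence of the unregularized mean-field dynamics on a continuous state space.

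**Mean-field gradient flows.** Chizat and Bach (2018) reduce homogeneous networks to flows on the sphere. Chizat et al. (2026) prove local convergence for ReLU regression with uniform inputs and nonnegative output weights. They combine decay of the loss with higher-order energy estimates and interpolation. Our proof of Theorem 4.6 borrows this scheme, with the potential in place of the loss.

**Analytical tools.** The linearization of $W_2$ as a weighted $H^{-1}$ norm is classical (Otto and Villani, 2000). So is the decrease of speed along monotone flows (Brézis, 1973), which underlies Lemma B.1. The proof of Theorem 4.7 balances a quadratic error against a loss of derivatives, as in the Nash–Moser method (Hamilton, 1982).

## 2 Preliminaries

### 2.1 Bellman Equations

States lie on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$, $d\ge1$, whose uniform probability measure is $\tau$. A state $s\in\mathbb R^d$ can be embedded as $(s,1)/\sqrt{1+|s|^2}$.

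Let $P$ be a transition kernel with stationary distribution $\mathcal D$, let $r\in L^2(\mathcal D)$ be the expected reward, and let $\gamma\in[0,1)$. The Bellman operator $\mathcal Tf=r+\gamma Pf$ is a $\gamma$-contraction of $L^2(\mathcal D)$, and its fixed point is the value function. For any $\gamma$-contraction $\mathcal T$, linear or not, the residual $A=I-\mathcal T$ satisfies
$$\langle Af-Ag,f-g\rangle_{\mathcal D}\ge(1-\gamma)\|f-g\|_{\mathcal D}^2,\qquad \|Af-Ag\|_{\mathcal D}\le2\|f-g\|_{\mathcal D}.\tag{2.1}$$

### 2.2 Mean-Field Networks and Function Spaces

A distribution $\mu$ over neurons $\theta=(a,w)$ defines the network
$$f(x;\mu)=\alpha\int a\,\sigma(w\cdot x)\,\mu(d\theta).$$
We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\tau)$, and $\|\varphi\|_j=\|(1-\Delta)^{j/2}\varphi\|_{L^2(\tau)}$ for the norm of $H^j(\mathbb S)$. The operator
$$(Sm)(x)=\int\sigma(w\cdot x)\,m(w)\,\tau(dw)$$
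acts on spherical harmonics of degree $k$ as a scalar $\sigma_k$. Let $Z$ be the closed span of the harmonics with $\sigma_k\ne0$. It is also the closed span of the neurons. The orthogonal projection $\Pi$ onto $Z$ commutes with $\Delta$.

## 3 Algorithms

**Semi-gradient TD.** Put $\varepsilon=1/\alpha$. Given a transition $(x,x')$ and a stepsize $\eta$, TD(0) updates each neuron by
$$\theta_i\leftarrow\theta_i-\eta\varepsilon\,\bigl(f(x)-r(x)-\gamma f(x')\bigr)\,\nabla_\theta\bigl[a_i\sigma(w_i\cdot x)\bigr].$$
We use two architectures. In a *ReLU network*, $\sigma(z)=\max(z,0)$ and $w$ is unconstrained. In a *normalized network*, $w$ is kept on $\mathbb S$ and its gradient is tangential.

**Mean-field limit.** The expected dynamics in continuous time are
$$\dot\theta_t=-\varepsilon\nabla_\theta\bigl[aU_t(w)\bigr](\theta_t),\qquad U_t(w)=\langle Af_t,\sigma(w\cdot{})\rangle_{\mathcal D},\tag{3.1}$$
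where $\mu_t$ is the law of $\theta_t$ and $f_t=f(\cdot;\mu_t)$. This is the time scale of Zhang et al. (2020) and Zhu et al. (2024). Under $\mu_0$, the weight $a$ is a uniform sign and $w\sim\tau$ is independent of it. Starting (3.1) from an empirical measure gives the dynamics at finite width.

**A common form.** In a normalized network set $(b,\omega)=(a,w)$. In a ReLU network $a^2-|w|^2$ is conserved, hence zero, and we set $(b,\omega)=(a|w|,w/|w|)$. In both cases $f_t=\alpha\,\mathbb E[b\,\sigma(\omega\cdot x)]$ and
$$\dot b=-\varepsilon\chi_0(b)U_t(\omega),\qquad\dot\omega=-\varepsilon\chi_1(b)\nabla U_t(\omega).\tag{3.2}$$
Here $(\chi_0,\chi_1)=(1,b)$ for normalized networks, and $(\chi_0,\chi_1)=(2|b|,\operatorname{sign}b)$ for ReLU networks.

Let $m_t,\rho_t,q_t$ be the densities of the law of $\omega_t$ weighted by $\alpha b$, $\chi_0(b)$ and $b\chi_1(b)$, respectively. Testing (3.2) against a smooth function gives
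$$f_t=Sm_t,\qquad\partial_tm_t=-L_tU_t,\qquad L_t\varphi=\rho_t\varphi-\operatorname{div}(q_t\nabla\varphi).\tag{3.3}$$
Initially $m_0=0$, $q_0=1$, and $\rho_0$ is the constant $1$ or $2$. Note that $U_t\in Z$.

## 4 Main Results

We give the assumptions in §4.1 and construct the potential in §4.2. Convergence is stated in §4.3, and finite width is treated in §4.4.

### 4.1 Assumptions

**Assumption 4.1 (ReLU network, smooth process).** The network is a ReLU network and $\mathcal Tf=r+\gamma Pf$. The reward is smooth, and $P$ has a smooth positive density on $\mathbb S\times\mathbb S$.

Then $\mathcal D$ has a smooth positive density $p$. No realizability is assumed. We let $f^*$ be the *TD fixed point*, the unique $f^*\in Z$ that equals the $L^2(\mathcal D)$-projection of $\mathcal Tf^*$ onto $Z$. It is the value function whenever the value function lies in $Z$. For ReLU, $Z$ consists of the sums of an even and a linear function (Lemma C.1).

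**Assumption 4.2 (Analytic network, arbitrary process).** The network is normalized, $\mathcal T$ is any $\gamma$-contraction of $L^2(\mathcal D)$, and the following hold.

1. The activation is holomorphic near $[-1,1]$. The bound $|\sigma_k|\ge c\exp(-Ck^{5/4})$ holds for all $k$, or $\sigma$ is odd and it holds for all odd $k$.
2. The absolutely continuous part of $\mathcal D$ is nonzero.
3. The fixed point of $\mathcal T$ is $f^*=Sm^*$ for some $m^*\in C^\infty(\mathbb S)$.

Lemma B.3 verifies item 1 for $\tanh$ and for $\exp$. The latter gives Gaussian radial basis functions with trained centers. Item 2 allows the states to occupy any set of positive measure. Item 3 is a real restriction, since it makes $f^*$ analytic, but the functions it admits are dense in $Z$.

Constants $c,C>0$ may depend on the problem and on the Sobolev orders in use. They never depend on $\alpha\ge1$ or on $t$.

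### 4.2 The Potential Function

**Lemma 4.3 (Well-posedness).** Under either assumption, (3.1) has a unique global solution, and $t\mapsto U_t$ is continuous into every $C^j(\mathbb S)$. Moreover, $f^*=Sm^*$ for a smooth $m^*\in Z$, and $Af^*$ is $\mathcal D$-orthogonal to every neuron.

*Proof.* Deferred to §A.1. ∎

Put $\Omega_t=\varepsilon\int_0^t\|U_s\|_{C^3}\,ds$. We call $t$ *regular* if $\Omega_t\le c_0$, where $c_0=c_0(d)\le1$ is small.

**Lemma 4.4 (Regularity of the features).** At regular times the densities in (3.3) are smooth, and
$$\|\rho_t-\rho_0\|_{C^1}+\|q_t-1\|_{C^1}\le C\Omega_t\le\tfrac12,\qquad\|\partial_t\rho_t\|_\infty+\|\partial_tq_t\|_\infty\le C\varepsilon\|U_t\|_{C^2}.\tag{4.1}$$
For every integer $j\ge1$,
$$\|\rho_t-\rho_0\|_j+\|q_t-1\|_j+\varepsilon\|m_t\|_j\le C\varepsilon\int_0^t\|U_s\|_{j+2}\,ds.\tag{4.2}$$

*Proof.* Deferred to §A.2. ∎

Let $u_t=\Pi m_t-m^*$, so that $f_t-f^*=Su_t$, and let $e_t=\|f_t-f^*\|_{\mathcal D}$. At a regular time, $\langle\varphi,L_t\varphi\rangle$ is comparable to $\|\varphi\|_1^2$. Hence there is a unique $z_t\in Z\cap H^1$ with $\Pi L_tz_t=u_t$. Our potential is
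$$\delta_t^2=\langle u_t,z_t\rangle\asymp\|u_t\|_{-1}^2\asymp\|z_t\|_1^2.$$
The quantity $\delta_t/\alpha$ is the least $L^2(\mu_t)$ norm of a displacement of the neurons that cancels $f_t-f^*$ to first order. It is thus the linearized Wasserstein distance to the solution set.

**Lemma 4.5 (Descent of the potential).** At regular times, with $h_t=C\varepsilon\|U_t\|_{C^2}$,
$$\frac{d}{dt}\delta_t^2\le-2(1-\gamma)e_t^2+h_t\delta_t^2.\tag{4.3}$$
Consequently $D_t=\delta_t^2\exp(-\int_0^th)$ satisfies $D_t\asymp\delta_t^2$ and $\dot D_t\le-ce_t^2$. For $s\le t$,
$$\delta_t^2+\int_s^te_{s'}^2\,ds'\le C\delta_s^2\le C.\tag{4.4}$$

*Proof.* We have $\dot u_t=-\Pi L_tU_t$ and $U_t,z_t\in Z$. Therefore
$$\frac{d}{dt}\delta_t^2=2\langle\dot u_t,z_t\rangle-\langle z_t,\dot L_tz_t\rangle=-2\langle U_t,u_t\rangle-\langle z_t,\dot L_tz_t\rangle.$$
By Lemma 4.3 and (2.1),
$$\langle U_t,u_t\rangle=\langle Af_t-Af^*,f_t-f^*\rangle_{\mathcal D}\ge(1-\gamma)e_t^2.\tag{4.5}$$
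The remaining term is bounded by (4.1). Finally, $\int_0^th\le C$, and $\delta_0$ does not depend on $\alpha$. ∎

Inequality (4.3) has no additive error. The difficulty is to show that every time is regular.

### 4.3 Convergence of the Mean-Field Limit

**Theorem 4.6 (ReLU networks).** Under Assumption 4.1, for every $\beta>0$ there are $\alpha_0,C<\infty$ such that, for all $\alpha\ge\alpha_0$ and $t\ge0$,
$$\|f_t-f^*\|_\infty^2\le C(1+t)^{-\beta}.$$
Every neuron follows a path of length at most $C/\alpha$. The distributions $\mu_t$ converge in $W_2$ to a limit $\mu_\infty$ with $f(\cdot;\mu_\infty)=f^*$.

*Proof.* Deferred to §A.3. ∎

**Theorem 4.7 (Analytic networks).** Under Assumption 4.2, there are $\alpha_0,C<\infty$ such that, for all $\alpha\ge\alpha_0$ and $t\ge0$,
$$\|f_t-f^*\|_{\mathcal D}^2\le\frac{C}{1+t}.$$
The conclusions of Theorem 4.6 about the neurons and $\mu_t$ also hold.

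*Proof.* Deferred to §A.4. ∎

In both theorems $\alpha$ is chosen once, independently of the accuracy. For TD(0), the neuron dynamics with scale $\alpha$ and reward $r$ coincide with those with scale $1$ and reward $r/\alpha$. So at $\alpha=1$, TD converges after the reward is multiplied by a small enough constant.

### 4.4 Networks of Finite Width

**Theorem 4.8 (Polylogarithmic width).** Under Assumption 4.2, there are $\alpha_0,c,C>0$ with the following property. Let $\alpha\ge\alpha_0$, and let $\hat f_t$ be the network produced by (3.1) from any initial law $\hat\mu_0$ on $\{\pm1\}\times\mathbb S$. Then
$$\|\hat f_t-f^*\|_{\mathcal D}^2\le\frac C{1+t}\qquad\text{whenever}\qquad\alpha\,W_2(\hat\mu_0,\mu_0)\,\bigl(1+\log(1+t)\bigr)^{d+5}\le c.$$

*Proof.* Deferred to §A.5. ∎

For $N$ independent neurons, $\mathbb E\,W_2^2(\hat\mu_0,\mu_0)\le CN^{-1/(d+2)}$ (Fournier and Guillin, 2015, Theorem 1, applied in $\mathbb R^{d+2}$). With probability $0.99$, squared error $\xi\le1/2$ is therefore reached at time $C/\xi$ as soon as
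$$N\ge C\bigl(\alpha\log^{d+5}(1/\xi)\bigr)^{2d+4}.$$

## 5 Applications

### 5.1 Application 1: TD($\lambda$)

For $\lambda\in[0,1)$, the expected TD($\lambda$) dynamics are (3.1) with $\mathcal T$ replaced by $\mathcal T_\lambda=(1-\lambda)\sum_{k\ge0}\lambda^k\mathcal T^{k+1}$ (Tsitsiklis and Van Roy, 1997). We can write $\mathcal T_\lambda f=r_\lambda+\gamma_\lambda P_\lambda f$, where
$$\gamma_\lambda=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad r_\lambda=\sum_{k\ge0}(\gamma\lambda P)^kr,$$
and $P_\lambda$ is a mixture of positive powers of $P$. The fixed point is unchanged, and $\mathcal D$ is stationary for $P_\lambda$. Under Assumption 4.1 the densities of these powers are bounded uniformly in every $C^j$, so $P_\lambda$ and $r_\lambda$ satisfy that assumption too.

**Corollary 5.1.** Theorems 4.6–4.8 hold for TD($\lambda$), with $f^*$ defined through $\mathcal T_\lambda$.

### 5.2 Application 2: Optimal Stopping

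Let $G\in L^2(\mathcal D)$ be the payoff on stopping, as for an American option. The continuation value is the fixed point of $\mathcal Tf=r+\gamma P\max(f,G)$. This operator is nonlinear and nonsmooth. It is a $\gamma$-contraction, because the maximum is pointwise $1$-Lipschitz.

**Corollary 5.2.** Under items 1–3 of Assumption 4.2, Theorems 4.7 and 4.8 hold for the neural version of the optimal stopping algorithm of Tsitsiklis and Van Roy (1999).

## 6 Conclusion

In the two settings studied here, the error $O(\alpha^{-1})$ in earlier mean-field guarantees for TD disappears above a finite scale. Monotonicity of the Bellman residual and regularity of the target then give convergence of the whole trajectory. Convergence at every scale, and almost sure convergence of the sampled algorithm, remain open.

## A Proofs of the Main Results

### A.1 Proof of Lemma 4.3

We view (3.2) as an ODE for continuous functions of the initial neuron in $\{\pm1\}\times\mathbb S$.

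**Analytic networks.** The ODE is locally Lipschitz, and $\|U_t\|_{C^j}\le C(1+\alpha\sup|b_t|)$. This gives global existence and the stated continuity, for any initial law. Replacing $m^*$ by $\Pi m^*$ puts it in $Z$, and $Af^*=0$.

**ReLU networks.** Here $U_t=S(pAf_t)$. Two hemispheres with poles $w,w'$ differ by a set of measure $O(|w-w'|)$. Hence $\|U_t\|_{C^{1,1}}\le C\|Af_t\|_\infty$, and the ODE is locally Lipschitz. Also
$$\frac d{dt}\mathbb E|b|=-2\varepsilon^2\langle Af_t,f_t\rangle_{\mathcal D}\le C,\qquad\|f_t\|_\infty\le\alpha\,\mathbb E|b|,$$
so the solution is global.

By Lemma C.1, $U_t$ has $d+3$ more Sobolev derivatives than $m_t$. A finite measure lies in $H^{-(d+1)/2}$, so $U_t\in C^2$. The directions of neurons of each sign follow the flow of $\mp\varepsilon\nabla U_t$, which gives $m_t\in C^0$. If $m_t\in C^j$, then $U_t\in C^{j+3}$, and so $m_t\in C^{j+1}$. All these bounds are locally uniform in time, and interpolation gives continuity in $t$.

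By definition, $Af^*$ is $\mathcal D$-orthogonal to $Z$. Write $f^*=f_{\rm ev}+f_{\rm lin}$. The even part of $pAf^*$ vanishes, that is,
$$p_{\rm ev}f_{\rm ev}+p_{\rm odd}f_{\rm lin}=(p\,\mathcal Tf^*)_{\rm ev}.$$
The right side is smooth and $p_{\rm ev}>0$. So $f^*$ is smooth, and by Lemma C.1 so is $m^*=S^{-1}f^*\in Z$. ∎

### A.2 Proof of Lemma 4.4

Fix an initial sign $\iota$. On $\{|b-\iota|\le1/2\}$ the functions $\chi_0,\chi_1$ are affine, and the vector field in (3.2) has $C^2$ norm at most $C\varepsilon\|U_t\|_{C^3}$. By Grönwall's inequality, the map $\omega_0\mapsto(b_t,\omega_t)$ stays within $C\Omega_t$ of $\omega_0\mapsto(\iota,\omega_0)$ in $C^2$. For small $c_0$, the map $\omega_0\mapsto\omega_t$ is therefore a smooth diffeomorphism.

Let $n$ be the density of $\omega_t$ given $\iota$, and regard $b$ as a function of the current position. Then $\|n-1\|_{C^1}+\|b-\iota\|_{C^1}\le C\Omega_t$. With $v=-\varepsilon\chi_1(b)\nabla U$,
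$$\partial_tb+v\cdot\nabla b=-\varepsilon\chi_0(b)U,\qquad\partial_tn+v\cdot\nabla n=-n\operatorname{div}v.$$
Each of $\rho,q,\varepsilon m$ is the average over $\iota$ of $n$ times a polynomial in $b$. Since $\|v\|_{C^1}\le C\varepsilon\|U\|_{C^2}$, (4.1) follows.

Let $X=\|b-\iota\|_{j+1}+\|n-1\|_j$. The product estimate of Lemma C.2 gives
$$\|v\|_{j+1}+\|\varepsilon\chi_0(b)U\|_{j+1}+\|n\operatorname{div}v\|_j\le C\varepsilon\bigl(\|U\|_{j+2}+\|U\|_{C^2}X\bigr).$$
The transport estimate of that lemma then gives
$$X_t\le C\varepsilon\int_0^t\bigl(\|U_s\|_{j+2}+\|U_s\|_{C^2}X_s\bigr)\,ds.$$
Grönwall's inequality and one more product estimate yield (4.2). ∎

### A.3 Proof of Theorem 4.6

Let $\kappa=(d+3)/2$, and fix an even integer $J\ge(d+1)\max(4,\beta)$. Put $g_t=f_t-f^*\in Z$. Then $U_t=S\bigl(p(g_t-\gamma Pg_t)\bigr)$. At regular times, Lemma C.1 gives
$$\|U_t\|_{j+\kappa}\le C\|g_t\|_j\quad(j\ge0),\qquad\delta_t\asymp\|g_t\|_{\kappa-1},\qquad e_t\asymp\|g_t\|_0.\tag{A.1}$$
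We work on an interval $[0,\bar t]$ on which
$$\|U_t\|_{C^3}\le B(1+t)^{-2}.\tag{A.2}$$
We take $\varepsilon B$ small, so that $\Omega_t\le\varepsilon B\le c_0$. No constant below depends on $B$.

**Step 1: a high norm stays bounded.** On $Z$, the operator $K=SL_0S$ is a positive multiplier of size $\asymp(1+k)^{2-2\kappa}$. Let $\langle\cdot,\cdot\rangle_J$ be the inner product of $H^J$, and set
$$E_t=\langle K^{-1}g_t,g_t\rangle_J\asymp\|g_t\|_{J+\kappa-1}^2,\qquad\bar E_t=\sup_{s\le t}E_s.$$
Since $\dot g=-SL_0U-S(L_t-L_0)U$,
$$\tfrac12\dot E=-\langle p(g-\gamma Pg),g\rangle_J-\langle K^{-1}S(L_t-L_0)U,g\rangle_J.\tag{A.3}$$

The commutator of $(1-\Delta)^{J/2}$ with $p$ has order $J-1$, and $\|pPg\|_J\le C\|g\|_0$. Interpolating $\|g\|_{J-1}$ between $\|g\|_0$ and $\|g\|_J$ bounds the first term of (A.3) by $-c\|g\|_J^2+Ce_t^2$.

The second term is at most $C\|(L_t-L_0)U\|_{J+\kappa-2}\|g\|_J$. Since $\kappa-1\le d$, Lemma C.2 and (4.1) give
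$$\|(L_t-L_0)U\|_{J+\kappa-2}\le C\varepsilon B\|U\|_{J+\kappa}+C\bigl(\|\rho_t-\rho_0\|_{J+d}+\|q_t-1\|_{J+d}\bigr)\|U\|_{C^1}.$$
Since $d+2=2\kappa-1$, (A.1) gives $\|U_s\|_{J+d+2}\le CE_s^{1/2}$. By (4.2) and (A.2), the last display is therefore at most
$$C\varepsilon B\|g\|_J+C\varepsilon B(1+t)^{-1}\bar E_t^{1/2}.$$
For small $\varepsilon B$, Young's inequality turns (A.3) into
$$\dot E_t\le Ce_t^2+C(\varepsilon B)^2(1+t)^{-2}\bar E_t.$$
Integrating and using (4.4), we get $\bar E_t\le C+C(\varepsilon B)^2\bar E_t$. Hence $\bar E_t\le C$.

**Step 2: decay.** Interpolate $\|g\|_{\kappa-1}$ between $\|g\|_0$ and $\|g\|_{J+\kappa-1}\le C$. This gives $e_t\ge c\,\delta_t^{1+(\kappa-1)/J}$. By Lemma 4.5, $\dot D\le-cD^{1+(\kappa-1)/J}$, and so
$$\delta_t^2\le C(1+t)^{-2J/(d+1)}.\tag{A.4}$$

**Step 3: closing the argument.** Since $\kappa+2>3+d/2$ and $J\ge4(d+1)$,
$$\|U_t\|_{C^3}\le C\|g_t\|_2\le C\|g_t\|_0^{1/2}\|g_t\|_4^{1/2}\le C\delta_t^{1/2}\le C_*(1+t)^{-2}.$$
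Choose $B=2\max(C_*,\|U_0\|_{C^3})$, and then choose $\alpha_0$ so that $B/\alpha_0$ is small enough. Then (A.2) implies the same bound with $B/2$. By continuity it holds for all time.

Since $\kappa-1>d/2$, we have $\|g_t\|_\infty\le C\delta_t$, and (A.4) gives the stated rate. Each neuron has speed at most $C\varepsilon\|U_t\|_{C^1}$, whose integral is at most $C\varepsilon$. The neurons therefore converge uniformly, and the limit network is $f^*$. ∎

### A.4 Proof of Theorem 4.7

Here $\mathcal T$ need not preserve smoothness, so the estimate (A.3) is unavailable. We instead compare each time with a much earlier one. Put
$$\ell_t=1+\log(1+t),\qquad j_0=d+4,\qquad\nu=2j_0+4,$$
and note that $H^{j_0}\subset C^3$. We work on an interval of regular times $[0,\bar t]$ on which
$$\delta_t\le B\ell_t^{-\nu},\tag{A.5}$$
where $B\ge1$ and $\varepsilon B\le1$. Again no constant depends on $B$.

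**Step 1: the field is integrable.** Let $y_t^2=\langle U_t,L_tU_t\rangle$, which is the quantity in Lemma B.1. By Lemma B.2(ii), $e_t\le C\delta_t\le C$, and so $y_t\le C$. Lemma B.1 and (4.4) give $y_t\le C\delta_{t/2}/t$. By (4.5), $(1-\gamma)e_t^2\le\langle U_t,L_tz_t\rangle\le y_t\delta_t$. Together with Lemma B.2(i), these facts give
$$e_t^2\le\frac C{1+t},\qquad y_t\le\frac{CB\ell_t^{-\nu}}{1+t},\qquad\|U_t\|_j\le\frac{C_jB\ell_t^{j-\nu}}{1+t}.\tag{A.6}$$
Since $d\ell_t=dt/(1+t)$, it follows that $\Omega_t\le C\varepsilon B$.

**Step 2: each derivative at time $T$ costs a factor $\ell_T$.** Combine (4.2), (A.6), the embedding $H^{i+d}\subset C^i$ and the smoothness of $m^*$. For every integer $i\ge0$ we obtain
$$\|\rho_T\|_{C^i}+\|q_T\|_{C^i}\le C_i\ell_T^i,\qquad\|u_T\|_i\le C_iB\ell_T^i.$$
The equation for $z_T$ reads $-\Delta z_T=(u_T-\rho z_T+\nabla q\cdot\nabla z_T)/q$. Here $(\rho,q)=(\rho_T,q_T)$ if $Z=L^2$, and they are the even parts of these functions if $\sigma$ is odd. In both cases $q\ge1/2$, so the Leibniz rule gives
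$$\|z_T\|_{i+2}\le C_i\sum_{k=0}^i\ell_T^{i-k}\bigl(\|u_T\|_k+\ell_T\|z_T\|_{k+1}\bigr).$$
Starting from $\|z_T\|_1\le C$, induction yields
$$\|z_T\|_{i+1}\le C_iB\ell_T^i.\tag{A.7}$$

**Step 3: comparison with an earlier time.** Let $t\in[t_0,\bar t]$, where $t_0$ is a large constant. Define $T$ by $\ell_T=\ell_t^{2/3}$, so that $T\le\sqrt t$. For $s\in[\sqrt t,t]$, let $\zeta\in Z\cap H^1$ solve $\Pi L_T\zeta=u_s$. Then $\|\zeta\|_1\le C\delta_s$ and $\langle\zeta,u_s\rangle\ge c\delta_s^2$. Integrating $\dot u=-\Pi LU$ from $T$ to $s$ gives
$$\langle\zeta,u_s\rangle=\langle u_s,z_T\rangle-\int_T^s\langle u_s,U_{s'}\rangle\,ds'-\int_T^s\langle\zeta,(L_{s'}-L_T)U_{s'}\rangle\,ds'.\tag{A.8}$$

For the first term, split the harmonics at degree $M=\lceil\ell_t^{3/4}\rceil$. We have $e_s\le Ct^{-1/4}$ and $\exp(CM^{5/4})=t^{o(1)}$. By Lemma B.2(ii) and $\|z_T\|_0\le C$, the low degrees contribute at most $Ct^{-\vartheta/8}$. By (A.7) with $i=12(\nu+1)$, the high degrees contribute at most
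$$C\delta_sM^{-i}\|z_T\|_{i+1}\le C\delta_sB\ell_t^{-\nu-1}.$$

For the second term, $|\langle u_s,U_{s'}\rangle|=|\langle f_s-f^*,Af_{s'}\rangle_{\mathcal D}|\le2e_se_{s'}$. Its integral is at most $2e_sR_s$, where
$$R_s=1+\int_0^se_{s'}\,ds'.$$

By (4.1) and (A.6), the third term has absolute value at most
$$C\delta_s\Bigl(\varepsilon\int_T^s\|U\|_{C^2}\Bigr)\Bigl(\int_T^sy\Bigr)\le C\delta_s\,\varepsilon B^2\ell_T^{\,j_0+2-2\nu}=C\delta_s\,\varepsilon B^2\ell_t^{-\nu}.$$

Insert the three bounds in (A.8), and use Young's inequality and $\dot R=e$. For all $s\in[\sqrt t,t]$,
$$\delta_s^2\le C_1R_s\dot R_s+C_1F_t^2,\qquad F_t=t^{-\vartheta/16}+B\ell_t^{-\nu-1}+\varepsilon B^2\ell_t^{-\nu}.\tag{A.9}$$

**Step 4: a dichotomy.** Suppose $\delta_s^2\le2C_1F_t^2$ for some $s\in[\sqrt t,t]$. Then $\delta_t\le CF_t$ by (4.4).

Otherwise (A.9) gives $D\le CR\dot R$ on the whole of $[\sqrt t,t]$. By Lemma 4.5,
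$$\dot D\le-c\dot R^2\le-c_1D\dot R/R,$$
so $DR^{c_1}$ is nonincreasing there. By Cauchy–Schwarz and (4.4), $R_{\sqrt t}\le Ct^{1/4}$. Integrating $D\le CR\dot R$, with $D$ nonincreasing, gives $R_t^2\ge c\,tD_t$. Hence
$$D_t\,(tD_t)^{c_1/2}\le Ct^{c_1/4},$$
and $D_t\le Ct^{-c}$. In both cases,
$$\delta_t\le C\bigl(t^{-c}+B\ell_t^{-\nu-1}+\varepsilon B^2\ell_t^{-\nu}\bigr).\tag{A.10}$$

**Step 5: closing the argument.** We choose the constants in the following order.

1. Choose $t_1\ge t_0$, independent of $B\ge1$, so that for $t\ge t_1$ the first two terms of (A.10) total at most $B\ell_t^{-\nu}/4$.
2. Choose $B$ so that the bound $\delta_t\le C$ from (4.4) implies $\delta_t\le B\ell_t^{-\nu}/2$ for $t\le t_1$.
3. Choose $\alpha_0\ge B$ so that, for $\alpha\ge\alpha_0$, the last term of (A.10) is at most $B\ell_t^{-\nu}/4$ and Step 1 gives $\Omega_t\le c_0/2$.

Both (A.5) and the regularity condition now improve by a factor of two. By continuity they hold for all time. The rate is the first bound in (A.6). Since $\|U_t\|_{C^1}$ is integrable and $\|f_t-f^*\|_\infty\le C\delta_t\to0$, the remaining claims follow as in §A.3. ∎

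### A.5 Proof of Theorem 4.8

We apply the argument of Zhu et al. (2024) with the converging flow $\mu_t$ as the comparison point. Hats denote quantities of the flow started at $\hat\mu_0$. The constant $B$ of §A.4 is now absorbed in $C$.

Couple $\hat\theta_0$ and $\theta_0$ optimally, and set $\Lambda_t^2=\mathbb E|\hat\theta_t-\theta_t|^2$. Fix $\bar t$ with $\alpha\Lambda_0\ell_{\bar t}^{\,j_0+1}\le c$. We work at times $t\le\bar t$ with
$$\varepsilon\int_0^t\|\hat U_s\|_{C^2}\,ds\le1.\tag{A.11}$$
All output weights then lie in $[-2,2]$.

Let $\psi=aU_t(w)$ and $\hat\psi=a\hat U_t(w)$. Then
$$\mathbb E\bigl[(\hat\psi-\psi)(\hat\theta_t)-(\hat\psi-\psi)(\theta_t)\bigr]=\varepsilon\langle A\hat f_t-Af_t,\hat f_t-f_t\rangle_{\mathcal D}.$$
Expand $\psi$ at $\theta_t$ and $\hat\psi$ at $\hat\theta_t$ to first order. With (2.1), this gives
$$\tfrac12\frac d{dt}\Lambda_t^2\le-(1-\gamma)\varepsilon^2\|\hat f_t-f_t\|_{\mathcal D}^2+C\varepsilon\bigl(\|U_t\|_{C^2}+\|\hat U_t\|_{C^2}\bigr)\Lambda_t^2.$$
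Hence $\Lambda_t\le C\Lambda_0$ and $\int_0^t\|\hat f-f\|_{\mathcal D}^2\le C\alpha^2\Lambda_0^2$. In particular $\hat e_t\le e_t+C\alpha\Lambda_0\le C$, so $\hat y_t\le C$. Lemma B.1, (4.4) and (A.5) now give
$$\hat y_t\le C\,\frac{\ell_t^{-\nu}+\alpha\Lambda_0}{1+t}.$$

The density $\rho_t$ of $w_t$ is at least $1/2$, and $\mathbb E\,\hat U_t(\hat w_t)^2\le\hat y_t^2$. The coupling therefore gives $\|\hat U_t\|_0\le C\hat y_t+C\Lambda_0\|\hat U_t\|_{C^1}$. Insert this in Lemma B.2(i) with $j=j_0$. Since $\Lambda_0\ell_t^{j_0}\le c$, the last term can be absorbed when $c$ is small, and
$$\|\hat U_t\|_{C^2}\le C\,\frac{\ell_t^{j_0-\nu}+\alpha\Lambda_0\ell_t^{j_0}}{1+t}.\tag{A.12}$$
The integral of the right side over $[0,\bar t]$ is at most $C$. For large $\alpha_0$, (A.11) thus improves by a factor of two, and so it holds up to $\bar t$.

Finally, $f^*$ is the network of the limit neurons $\theta_\infty$, and $|\theta_t-\theta_\infty|\le C\varepsilon$. By (2.1) and (A.12),
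$$(1-\gamma)\hat e_t^2\le\alpha\,\mathbb E\bigl[\hat\psi(\hat\theta_t)-\hat\psi(\theta_\infty)\bigr]\le C\alpha(\Lambda_0+\varepsilon)\|\hat U_t\|_{C^1}\le\frac C{1+t}.\qquad∎$$

## B Supporting Lemmas

Lemmas B.1 and B.2 use Assumption 4.2. For $g\in L^2(\mathcal D)$ write $U^g(w)=\langle g,\sigma(w\cdot{})\rangle_{\mathcal D}$.

**Lemma B.1 (Speed).** Consider (3.1) from any initial law on $\{\pm1\}\times\mathbb S$, and let $y_t^2=\mathbb E|\nabla_\theta(aU_t)|^2$. If $\varepsilon\int_0^t\|U_s\|_{C^2}\,ds\le1$, then
$$y_t^2\le\frac C{t^2}\int_{t/2}^te_s^2\,ds.$$

*Proof.* For every $g$, the dynamics give
$$\langle g,\dot f\rangle_{\mathcal D}=-\mathbb E\bigl[\nabla_\theta(aU^g)\cdot\nabla_\theta(aU)\bigr].\tag{B.1}$$
Taking $g=Af$ yields $y^2\le2e\|\dot f\|_{\mathcal D}$.

The curve $s\mapsto Af_s$ is locally Lipschitz in a Hilbert space, hence differentiable almost everywhere. By (2.1), $\langle\frac d{ds}Af,\dot f\rangle_{\mathcal D}\ge(1-\gamma)\|\dot f\|_{\mathcal D}^2$. Differentiate $y^2$, and use $|a|\le2$ and (B.1) with $g=\frac d{ds}Af$:
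$$\frac d{ds}y^2\le-2(1-\gamma)\|\dot f\|_{\mathcal D}^2+C\varepsilon\|U\|_{C^2}\,y^2.$$
Thus $Y_s=y_s^2\exp(-C\varepsilon\int_0^s\|U\|_{C^2})$ is nonincreasing and comparable to $y_s^2$. We may assume $Y_t>0$. Then $Y$ and $e$ are positive on $[0,t]$, and $\dot Y\le-cY^2/e^2$. By Cauchy–Schwarz,
$$\frac1{Y_t}\ge c\int_{t/2}^te_s^{-2}\,ds\ge\frac{c\,t^2}{4\int_{t/2}^te_s^2\,ds}.\qquad∎$$

**Lemma B.2 (Analyticity).**

(i) For all $j,t\ge0$,
$$\|U^g\|_j\le C_j\bigl(\ell_t^j\|U^g\|_0+(1+t)^{-2}\|g\|_{\mathcal D}\bigr).$$

(ii) There is $\vartheta\in(0,1)$ such that, for every $u\in Z$ and its part $u^{\le M}$ of degree at most $M$,
$$\|Su\|_\infty\le C\|u\|_{-1},\qquad\|u^{\le M}\|_0\le C\exp(CM^{5/4})\,\|Su\|_{\mathcal D}^\vartheta\,\|u\|_{-1}^{1-\vartheta}.$$

*Proof.* (i) On $[-1,1]$, the analytic function $\sigma$ is within $C\exp(-ck)$ of a polynomial of degree less than $k$. So the degree-$k$ part of $U^g$ has $L^2$ norm at most $C\exp(-ck)\|g\|_{\mathcal D}$. Split the expansion at a large multiple of $\ell_t$.

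(ii) The function $Su$ extends holomorphically to a fixed complex neighborhood of $\mathbb S$, where it is bounded by $C\|u\|_{-1}$. There is a set of positive measure on which $\mathcal D\ge c\tau$. Cover $\mathbb S$ by two overlapping stereographic balls, the first of which meets this set in positive measure. Apply Lemma C.3 in the first ball, and then in the second using the overlap. This gives
$$\|Su\|_\infty\le C\|Su\|_{\mathcal D}^\vartheta\|u\|_{-1}^{1-\vartheta}.$$
It remains to divide the harmonics of degree at most $M$ by $\sigma_k$. ∎

**Lemma B.3 (Examples).** The activations $\tanh$ and $\exp$ satisfy item 1 of Assumption 4.2.

*Proof.* Let $\varpi$ be the law of $w\cdot x$ for $w\sim\tau$, and let $G_k$ be its orthogonal polynomials, normalized by $G_k(1)=1$. The Funk–Hecke formula reads $\sigma_k=\int\sigma G_k\,d\varpi$.

For $\exp$, Rodrigues' formula gives
$$\sigma_k=\frac{c_d}{2^k\Gamma(k+d/2)}\int_{-1}^1\exp(z)(1-z^2)^{k+d/2-1}\,dz\ge c\exp\bigl(-Ck\log(k+2)\bigr).$$

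For $\tanh$, use $\tanh z=\sum_{j\ge0}2z/(z^2+\lambda_j^2)$ with $\lambda_j=(j+\frac12)\pi$. For odd $k$ write $G_k(z)=zQ(z^2)$. The polynomial $z\bigl(Q(z^2)-Q(-\lambda^2)\bigr)/(z^2+\lambda^2)$ has degree less than $k$, so it is orthogonal to $G_k$. Therefore
$$Q(-\lambda^2)\int\frac{zG_k}{z^2+\lambda^2}\,d\varpi=\int\frac{G_k^2}{z^2+\lambda^2}\,d\varpi>0.$$
All zeros of $Q$ are positive, so the terms of the series contribute to $\sigma_k$ with the same sign. Keeping only $j=0$ gives
$$|\sigma_k|\ge\frac{c\int G_k^2\,d\varpi}{|G_k(i\pi/2)|}.$$
The integral is the reciprocal of the dimension of the degree-$k$ harmonics, which grows polynomially in $k$. The denominator is at most $C^k$, because $|G_k|\le1$ on $[-1,1]$. Hence $|\sigma_k|\ge c\exp(-Ck)$. ∎

## C Technical Results

**Lemma C.1 (Bach, 2017, Appendix D.2).** For ReLU, $\sigma_k=0$ for odd $k\ge3$. For $k=1$ and for all even $k$, $|\sigma_k|\asymp(1+k)^{-(d+3)/2}$.

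**Lemma C.2 (Product and transport estimates; Taylor, 2011, Chapters 13 and 16).** For real $j\ge0$,
$$\|\varphi\psi\|_j\le C\bigl(\|\varphi\|_\infty\|\psi\|_j+\|\varphi\|_j\|\psi\|_\infty\bigr).$$
If $\varphi,v,F$ are smooth in space, $\partial_t\varphi+v\cdot\nabla\varphi=F$ and $\varphi_0=0$, then for every integer $j\ge1$,
$$\|\varphi_t\|_j\le C\int_0^t\bigl(\|v\|_{C^1}\|\varphi\|_j+\|v\|_j\|\varphi\|_{C^1}+\|F\|_j\bigr)\,ds.$$

**Lemma C.3 (Propagation of smallness; Vessella, 1999; Apraiz et al., 2014).** Let $\mathcal B_R\subset\mathbb R^d$ be the ball of radius $R$, let $E\subset\mathcal B_R$ have positive measure, and let $0<\varrho\le1$. There are $C$ and $\vartheta\in(0,1)$ with the following property. If $|\partial^\beta f|\le H\,|\beta|!\,(\varrho R)^{-|\beta|}$ on $\mathcal B_{2R}$ for all multi-indices $\beta$, then
$$\|f\|_{L^\infty(\mathcal B_R)}\le C\Bigl(\int_E|f|\Bigr)^\vartheta H^{1-\vartheta}.$$
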